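# A sharp global convergence theorem for the n-channel information-theoretic ICA algorithm with cubic nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyse the natural gradient algorithm for independent component analysis (ICA) with cubic nonlinearity and no prewhitening, on any number $n\ge2$ of channels. For independent sources with finite fourth moments, all local minima of the cost function are separating if and only if the product of any two standardized fourth moments is less than 9. This condition admits one super-Gaussian source. Under it, every non-separating equilibrium point is a strict saddle. If in addition the samples are i.i.d. with finite eighth moments and the learning rate is $\varepsilon_0(t+1)^{-\theta}$ with $2/3<\theta\le1$, the on-line algorithm converges to a separating matrix with probability $1-O(\varepsilon_0^2)$. This holds from almost every initial matrix, and from every non-singular one when the sources have densities. The results extend the 2-channel theorem of Cheung and Xu.

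*Keywords:* Independent component analysis; Natural gradient; Cubic nonlinearity; Global convergence; Spurious solutions

## 1. Introduction

In the noiseless ICA problem one observes $x=As$, where $A$ is an unknown non-singular $n\times n$ matrix and the sources $s_1,\dots,s_n$ are independent with zero mean. A de-mixing matrix $W$ produces $y=Wx=Vs$, where $V=WA$. The sources are separated when $V$ is a scaled permutation matrix. We absorb the scales of the sources into $A$, so that $E[s_j^2]=1$, and write

$$m_j=E[s_j^4]\in[1,\infty),\qquad \kappa_j=m_j-3 .$$

Source $j$ is sub-Gaussian if $\kappa_j<0$ and super-Gaussian if $\kappa_j>0$.

The information-theoretic approach [2,3] leads to the natural gradient algorithm

$$W_{t+1}=W_t+\varepsilon_t\,[I+h(y_t)y_t^{\mathrm T}]\,W_t .\tag{1}$$

We study the cubic nonlinearity $h_i(y_i)=-c_iy_i^3$, $c_i>0$. Up to a constant, its cost function is

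$$J(V)=-\ln|\det V|+\frac14\sum_i c_iQ(v_i),\qquad Q(v)=E[(v\cdot s)^4]=3|v|^4+\sum_j\kappa_jv_j^4,\tag{2}$$

where the first sum runs over the rows of $V$.

For $n=2$ and $m_1m_2\neq9$, Cheung and Xu [7] computed all sixteen equilibrium points. Their global convergence theorem [7, Theorem 23] states that the algorithm separates the sources when $m_1m_2<9$ and reaches a spurious solution when $m_1m_2>9$. In the first case the pair is called *globally sub-Gaussian*. The corresponding condition on $n$ channels is

$$m_im_j<9\qquad\text{for all } i\ne j .\tag{3}$$

Condition (3) is known to govern the *local* stability of the separating solutions ([1]; see [9] for a recent account). The global results for $n>2$ that we know of concern whitened outputs. They cover deflation [8], and the one-bit-matching problem for simplified criteria over orthogonal matrices, where the kurtosis signs of the model are matched to those of the sources [11,13,17]. Recently Boumal [5] and Jin [10] proved that signed permutations are the only local maximizers of $\sum_{ij}v_{ij}^4$ on the orthogonal group.

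In this paper we prove that (3) is also the exact condition for the absence of spurious local minima, and we derive a global convergence theorem from it. This goes beyond the cited work in three respects. First, $n$ is arbitrary and $V$ ranges over all non-singular matrices. Second, the kurtosis signs need not match the nonlinearity, since one source may be super-Gaussian up to the exact threshold (3). Third, convergence is proved for the random recursion (1) with decreasing learning rates, whereas [7] infers it from the shape of the cost function.

Our starting point is Jin's argument [10] on the orthogonal group. It removes the separated channels, chooses a largest entry as a pivot, and tests a rank-two direction, distinguishing pivots above and below $1/3$. Here the rows are not orthogonal and one kurtosis has the wrong sign. We therefore need different coordinates, a different pivot and direction, and new estimates.

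Section 2 collects properties of the cost function and the algorithm. Section 3 determines the stable equilibrium points and ends with the global convergence theorem. Section 4 gives examples and Section 5 concludes. The main estimate is proved in the Appendix.

## 2. General properties of the cost function and the algorithm

An *equilibrium point* is a critical point of $J$. It is a *correct solution* if it separates the sources, and a *strict saddle* if its Hessian has a negative eigenvalue. We put $J=+\infty$ on singular matrices. Rescaling the rows removes the $c_i$ from (2), so we take $c_i=1$ whenever only the shape of $J$ is concerned.

### 2.1. Sublevel sets and correct solutions

**Lemma 1** (Compactness). *Every sublevel set of $J$ is a compact set of non-singular matrices.*

**Proof.** We have $Q(v)\ge|v|^4$. Hadamard's inequality gives $J\ge\sum_i(\frac14|v_i|^4-\ln|v_i|)$, which bounds the rows. The inequality $J\ge-\ln|\det V|$ keeps the determinant away from zero. □

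The local part of the next lemma is known [1,7].

**Lemma 2** (Correct solutions). *There are $2^nn!$ correct solutions. Under (3) they are global minima with positive definite Hessian. If $m_im_j>9$ for some $i\neq j$, they are strict saddles. Whenever (3) fails, $J$ has a non-separating global minimum.*

**Proof.** The correct solutions are the matrices $\operatorname{diag}(m_i^{-1/4})$ with rows permuted and signs changed. At this diagonal matrix, the Hessian form in the direction $XV$ is

$$4\sum_iX_{ii}^2+\sum_{i<j}\Big[2X_{ij}X_{ji}+\frac{3}{\sqrt{m_im_j}}(X_{ij}^2+X_{ji}^2)\Big].$$

This proves the local assertions. If some product exceeds 9, the global minimum, which exists by Lemma 1, is therefore non-separating.

If all products are at most 9, then $Q(v)\ge(\sum_j\sqrt{m_j}\,v_j^2)^2$. By Hadamard's inequality, $V$ is a global minimum whenever $V\operatorname{diag}(m_j^{1/4})$ is orthogonal and every row attains equality in this bound. This covers the correct solutions. When $m_im_j=9$, it also covers all rotations of the $(i,j)$-plane. □

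### 2.2. Convergence to a single equilibrium point

For the on-line algorithm we assume the following.

**(H)** The source samples $s(0),s(1),\dots$ are i.i.d. with finite eighth moments, and $\varepsilon_t=\varepsilon_0(t+1)^{-\theta}$ with $0<\varepsilon_0\le1$ and $2/3<\theta\le1$.

Put $V_t=W_tA$, and let $\mathcal B$ be the event $\sup_tJ(V_t)<\infty$. The averaged form of (1) is

$$\dot V=-\nabla J(V)\,V^{\mathrm T}V .\tag{4}$$

Along (4) we have $\dot J=-\|\nabla J\,V^{\mathrm T}\|^2$. By Lemma 1, the time-one map $\varphi$ is thus defined on all non-singular matrices.

The next two lemmas use established methods: the Łojasiewicz inequality for stochastic gradients [4,16], and non-autonomous centre-stable sets [14,15]. We include proofs because the noise in (1) is multiplicative and may be degenerate.

**Lemma 3** (Convergence). *Assume (H) and let $V_0$ be non-singular. Then $\Pr(\mathcal B)\ge1-K\varepsilon_0^2$, with $K$ independent of $\varepsilon_0$. Almost surely on $\mathcal B$, $V_t$ converges to an equilibrium point.*

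**Proof.** The letter $K$ denotes constants that may change from line to line. Let $t_r$ be the first $t$ with $\sum_{l<t}\varepsilon_l\ge r$, and let $G_r$ be the random polynomial map taking $V_{t_r}$ to $V_{t_{r+1}}$. With $S_l=s(l)^{\otimes4}$, put

$$\Delta_r=\varepsilon_{t_r}+\max_{t_r\le t<t_{r+1}}\Big\|\sum_{l=t_r}^{t}\varepsilon_l(S_l-ES_l)\Big\| .$$

Since $\theta>2/3$, Doob's inequality gives, for a sufficiently small $\iota>0$,

$$E\sum_r(r+1)^{1+\iota}\Delta_r^2\le K\sum_t\Big(1+\sum_{l<t}\varepsilon_l\Big)^{1+\iota}\varepsilon_t^2\le K\varepsilon_0^2 .\tag{5}$$

Fix a compact set of non-singular matrices. We claim that on this set, when $\Delta_r$ is small enough,

$$\|G_r-\varphi\|_{C^1}\le K\Delta_r ,\tag{6}$$

and the intermediate iterates stay within $K\Delta_r$ of the flow.

To see this, let $Y_l$ consist of $V_l$ and its derivative with respect to $V_{t_r}$. It obeys

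$$Y_{l+1}=Y_l+\varepsilon_lf(Y_l)+\varepsilon_lF(Y_l)(S_l-ES_l),$$

where $f$ and $F$ are polynomial and $\dot Y=f(Y)$ is (4) together with its variational equation. As long as $Y_l$ stays in a fixed bounded set, its total variation in the block is at most $K\sum\varepsilon_l(1+|s(l)|^4)$. This is bounded when $\Delta_r\le1$, because $|s(l)|^4$ is linear in $S_l$. Summation by parts then bounds the accumulated noise by $K\Delta_r$. The discretization error and the deviation of the block length from 1 are $O(\varepsilon_{t_r})$. Gronwall's inequality shows that $Y_l$ stays within $K\Delta_r$ of the flow, hence in the bounded set, and proves (6).

Write $X_r=V_{t_r}$ and $a_r=\|\nabla J(X_r)\|$. On a sublevel set, the speed of (4) is comparable to $\|\nabla J\|$ and changes by a bounded factor in unit time. So (6) yields

$$J(X_{r+1})\le J(X_r)-a_r^2/K+K\Delta_r^2,\qquad \max_{t_r\le t\le t_{r+1}}\|V_t-X_r\|\le K(a_r+\Delta_r).\tag{7}$$

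If $\sum_r\Delta_r^2$ is below a suitable constant, induction gives $J(X_r)\le J(V_0)+1$ for all $r$, and $\mathcal B$ occurs. The probability bound follows from (5) and Markov's inequality.

Almost surely on $\mathcal B$, (7) holds for large $r$. By (5), also $\sum\Delta_r<\infty$ and $b_r:=2K\sum_{l\ge r}\Delta_l^2=O(r^{-1-\iota})$. Thus $J(X_r)+b_r$ eventually decreases strictly to a limit $J_\infty$. Put $H_r=J(X_r)+b_r-J_\infty$.

The Łojasiewicz inequality [12] states that, near any point $V^*$, an analytic function satisfies $|J-J(V^*)|^{\vartheta}\le K\|\nabla J\|$ for some $\vartheta\in(0,1)$. Cover the compact level set $\{J=J_\infty\}$ by finitely many such neighbourhoods, and increase $\vartheta$ so that $\vartheta(1+\iota)>1$. For large $r$ we get $H_r^\vartheta\le K(a_r+b_r^\vartheta)$, and hence

$$K\big(H_r^{1-\vartheta}-H_{r+1}^{1-\vartheta}\big)\ge\frac{a_r^2}{a_r+b_r^\vartheta}\ge a_r-b_r^\vartheta .$$

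Therefore $\sum a_r<\infty$. By (7), $V_t$ converges to a point where $\nabla J=0$. □

### 2.3. Avoidance of strict saddles

**Lemma 4** (Avoidance). *Assume (H). For Lebesgue-almost every $V_0$, the probability that $V_t$ converges to a strict saddle is zero. If the sources have densities, this holds for every non-singular $V_0$.*

**Proof.** At a strict saddle $V^*$, the linearization of (4) has a positive eigenvalue and is self-adjoint for the inner product $\operatorname{tr}(D(V^{*\mathrm T}V^*)^{-1}D'^{\mathrm T})$. Hence there are an orthogonal invariant splitting $E^+\oplus E^0$, with $E^+\ne0$, and a number $\ell>0$ such that $D\varphi(V^*)$ expands $E^+$ by at least $1+5\ell$ and does not expand $E^0$. Choose a small ball $\mathcal U$ about $V^*$ on which $\|D\varphi-D\varphi(V^*)\|\le\ell/2$.

Fix a sample sequence with $\Delta_r\to0$. By (6), $\|DG_r-D\varphi(V^*)\|\le\ell$ on $\mathcal U$ for large $r$. Suppose that two points of $\mathcal U$ differ by $D^++D^0$ with $\|D^+\|\ge\|D^0\|$. After $G_r$ is applied, the first component has norm at least $(1+3\ell)\|D^+\|$ and the second at most $(1+2\ell)\|D^+\|$. Two distinct such orbits cannot both remain in $\mathcal U$. So the points whose orbits remain in $\mathcal U$ from block $r$ onwards lie on a Lipschitz graph over $E^0$, which is a null set.

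Each step of (1) is a polynomial map whose derivative at $V=0$ is $(1+\varepsilon_t)$ times the identity. Its Jacobian is therefore non-zero almost everywhere, and preimages of null sets are null. Countably many balls $\mathcal U$ cover the strict saddles. Fubini's theorem now proves the first assertion, for any starting time.

For the second assertion it suffices to show that $V_{n^2}$ has a density. The entries of $h(y)y^{\mathrm T}$ are distinct monomials, so we can choose $\bar y_0,\dots,\bar y_{n^2-1}$ for which the matrices $h(\bar y_l)\bar y_l^{\mathrm T}$ form a basis. For small $\alpha_l>0$, the inputs $s(l)=\alpha_l^{1/4}V_l^{-1}\bar y_l$ give

$$V_{n^2}=\prod_l\big[(1+\varepsilon_l)I+\varepsilon_l\alpha_lh(\bar y_l)\bar y_l^{\mathrm T}\big]V_0 .$$

The Jacobian of this expression in $\alpha$ is non-singular at $0$. Thus the polynomial map from the first $n^2$ inputs to $V_{n^2}$ has an image with interior. By Sard's theorem its derivative is onto somewhere, hence almost everywhere. It therefore preserves absolute continuity. □

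## 3. The n-channel cubic system and its global convergence

### 3.1. Structure of the equilibrium points

With $U=(V^{\mathrm T})^{-1}$, the equilibrium equations are

$$u_{ij}=v_{ij}\,(3|v_i|^2+\kappa_jv_{ij}^2).$$

Put $P_{ij}=v_{ij}u_{ij}$. Every row and column of $P$ sums to 1. Since $\kappa_j\ge-2$, we have $P_{ij}\ge0$, with equality only if $v_{ij}=0$. Thus $P_{ij}=1$ exactly when $v_{ij}$ is the only non-zero entry in its row and column. We then say that *source $j$ is separated*.

Deleting such a row and column leaves an equilibrium point of the smaller system, whose Hessian is a restriction of the original one. We call an equilibrium point *reduced* if all $P_{ij}<1$.

A *pivot* of a reduced equilibrium point is a position $(a,b)$ such that

$$v_{ab}\ne0,\qquad\kappa_b<0,\qquad m_bm_j<9\ \text{ and }\ \kappa_jv_{aj}^2\ge\kappa_bv_{ab}^2\quad\text{for all }j\ne b.\tag{8}$$

Given a pivot, use the coordinates $z_b=m_b^{1/4}v_b$ and $z_j=\sqrt3\,m_b^{-1/4}v_j$ for $j\neq b$. A prime denotes omission of coordinate $b$. The quartic $Q$ becomes

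$$R(z)=|z|^4-\beta|z'|^4+\beta\sum_{j\ne b}\omega_jz_j^4,\qquad \beta=\frac{|\kappa_b|}3\in\Big(0,\frac23\Big],\qquad \omega_j=\frac{(1-\beta)\kappa_j}{|\kappa_b|}.$$

The condition $m_bm_j<9$ is exactly $\omega_j<1$.

Rescale the rows as well, so that the equilibrium matrix $Z$ has unit rows $z_i$. These rescalings do not change $P$. Up to a constant, the cost becomes $-\ln|\det Z|+\sum_iR(z_i)/(4R_i)$, where the constant $R_i$ is the value of $R$ at the $i$th equilibrium row. From now on $u_i$ denotes the $i$th row of $(Z^{\mathrm T})^{-1}$. With $\xi_i=z_{ib}^2$, the equilibrium equations read

$$u_{ij}=\frac{z_{ij}g_{ij}}{R_i},\qquad g_{ib}=1,\qquad g_{ij}=1-\beta+\beta(\xi_i+\omega_jz_{ij}^2)\quad(j\ne b).\tag{9}$$

Here $0<g_{ij}\le1$ and $0<R_i=\sum_jz_{ij}^2g_{ij}\le1$.

For the pivot row write

$$\xi=\xi_a,\quad\lambda=1-\xi,\quad g_j=g_{aj},\quad p=P_{ab},\quad q=1-p,\quad\sigma=p/q,\quad\gamma=3p-1 .$$

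Both $\xi$ and $p$ lie in $(0,1)$. On the indices $j\ne b$ define three probability vectors and two means:

$$\nu_j=\frac{z_{aj}^2}\lambda,\qquad\mu=\sum\nu_jg_j,\qquad\hat\nu_j=\frac{\nu_jg_j}\mu,\qquad\bar\mu=\sum\hat\nu_jg_j,\qquad\tilde\nu_j=\frac{\hat\nu_jg_j}{\bar\mu}.$$

Finally put

$$B=1-\mu,\qquad\bar B=1-\bar\mu,\qquad\chi=\frac{\bar\mu}\mu-1,\qquad\phi=1-\sum\omega_j\nu_j^2>0 .$$

The last condition in (8) says that $\omega_jz_{aj}^2\ge-\xi$, that is, $g_j\ge1-\beta$. Together with the Cauchy–Schwarz inequality, this gives

$$\tfrac13\le1-\beta\le\mu\le\bar\mu\le1 .\tag{10}$$

From (9) we have $\xi=pR_a$ and $\lambda\mu=qR_a$. Consequently

$$\xi=\sigma\lambda\mu\le p,\qquad\lambda=\frac q{1-pB},\qquad R_a=\frac\mu{1-pB},\qquad B=\beta\lambda\phi,\qquad P_{aj}=q\hat\nu_j .\tag{11}$$

We average over the other rows with the weights of column $b$:

$$\langle f_k\rangle=\frac1q\sum_{k\ne a}P_{kb}f_k,\qquad\rho=\frac{\langle\xi_k\rangle}q .$$

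Rows of weight zero are omitted. Since $\xi_k\le P_{kb}\le q$, we have $0<\rho\le1$.

### 3.2. A necessary condition for stability

**Lemma 5** (Pivot inequality). *Suppose that a reduced equilibrium point has a positive semidefinite Hessian, and let $(a,b)$ be a pivot. Then $3pB<1$ and*

$$C+\gamma\rho\le3\langle M_k\rangle,\tag{12}$$

*where*

$$M_k=\sum_{j\ne b}\omega_j\tilde\nu_jz_{kj}^2,\qquad C=1-\frac{\bar B}\beta+2\sigma\lambda\bar\mu\psi,\qquad\psi=\frac\phi{1-3pB}.$$

*If moreover $p\ge1/3$, then*

$$C\ge1+\gamma\psi+\tfrac32\chi .\tag{13}$$

**Proof.** In a direction with rows $d_i$, the Hessian form is $\operatorname{tr}X^2+\sum_i\mathcal H(z_i,d_i)/R_i$, where $X_{ik}=d_i\cdot u_k$ and

$$\mathcal H(z,d)=|z|^2|d|^2+2(z\cdot d)^2-\beta|z'|^2|d'|^2-2\beta(z'\cdot d')^2+3\beta\sum_{j\ne b}\omega_jz_j^2d_j^2 .$$

Define $w$ by $w_b=z_{ab}$ and $w_j=z_{aj}g_j/\bar\mu$ for $j\ne b$. Then

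$$w\cdot u_a=1,\qquad|w'|^2=qR_a/\bar\mu,\qquad w_j^2=\tilde\nu_j|w'|^2\quad(j\neq b) .$$

For real $\alpha$, take

$$d_a=\alpha(e_b-u_{ab}z_a),\qquad d_k=-z_{kb}\,w\quad(k\ne a).$$

*The trace term.* For $k,l\ne a$ we have $X_{aa}=0$, $X_{ak}=\alpha u_{kb}$, $X_{ka}=-z_{kb}$ and $X_{kl}=-z_{kb}\,w\cdot u_l$. Since $\sum_{k\ne a}z_{kb}u_k=e_b-z_{ab}u_a$,

$$\operatorname{tr}X^2=-2\alpha q+\big(w\cdot(e_b-z_{ab}u_a)\big)^2=-2\alpha q .$$

*Row $a$.* By Euler's identity, the bilinear form of $\mathcal H(z_a,\cdot)$ takes the value $3R_a\,u_a\cdot d$ on the pair $(z_a,d)$. Using (11),

$$\frac{\mathcal H(z_a,d_a)}{R_a}=\alpha^2\Big[\frac{1+2\xi}{R_a}-3u_{ab}^2\Big]=\alpha^2q\,\frac{1-3pB}\mu .$$

*The other rows.* The relation $z_k\cdot u_a=0$ gives

$$z_k'\cdot w'=-z_{kb}z_{ab}/\bar\mu,\qquad z_k\cdot w=-z_{kb}z_{ab}\bar B/\bar\mu .\tag{14}$$

By (10), $\beta-\bar B^2\ge\beta\bar\mu$. Therefore

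$$\begin{aligned}\frac{\mathcal H(z_k,w)}{R_a}&=p+\frac q{\bar\mu}\big(1-\beta+\beta\xi_k+3\beta M_k\big)-\frac{2p\xi_k(\beta-\bar B^2)}{\bar\mu^2}\\&\le1-\frac{\beta q}{\bar\mu}\Big(1-\frac{\bar B}\beta+\frac{\gamma\xi_k}q-3M_k\Big).\end{aligned}$$

Now add the three contributions, using $z_{kb}^2/R_k=P_{kb}$. For every $\alpha$,

$$0\le-2\alpha+\alpha^2\,\frac{1-3pB}\mu+R_a\Big[1-\frac{\beta q}{\bar\mu}\Big(1-\frac{\bar B}\beta+\gamma\rho-3\langle M_k\rangle\Big)\Big].$$

This forces $3pB<1$. The minimum over $\alpha$ of the first two terms is

$$-\frac{\mu}{1-3pB}=-R_a(1+2p\beta\lambda\psi),$$

and (12) follows.

For (13), regard $C$ as an affine function of $\bar\mu$. At $\bar\mu=\mu$ it equals $1+\gamma\psi$, by (11) and the identity $2p(1-B)-q(1-3pB)=\gamma(1-pB)$. When $p\ge1/3$, its slope is

$$\frac1\beta\Big(1+\frac{2\sigma B}{1-3pB}\Big)\ge\frac1\beta\Big(1+\frac B{1-B}\Big)=\frac1{\beta\mu}\ge\frac3{2\mu}.\qquad\square$$

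### 3.3. Which equilibrium points are stable

The first consequence allows any number of Gaussian or mildly super-Gaussian sources. Partial separation for an orthogonal criterion was studied in [17].

**Theorem 6** (Partial separation). *Suppose that $3\kappa_j\le|\kappa_l|$ for every source $j$ and every sub-Gaussian source $l$. Then every sub-Gaussian source is separated at every equilibrium point that is not a strict saddle.*

**Proof.** Delete the separated sources, and suppose that a sub-Gaussian source remains. Let $(a,b)$ maximize $|\kappa_j|v_{ij}^2/|v_i|^2$ over all rows $i$ and all sub-Gaussian columns $j$. This is a pivot, with $\omega_j\le(1-\beta)/3$ for all $j\ne b$ and $\xi_k\le\xi$ for all $k$.

If $p\ge1/3$, the left side of (12) is at least 1 by (13). This is impossible, since $3M_k\le1-\beta$.

Let $p<1/3$. For each $j$ with $\omega_j\ge0$,

$$q\langle z_{kj}^2\rangle=\sum_{k\ne a}\frac{\xi_k}{g_{kj}}P_{kj}\le\frac\xi{1-\beta}.$$

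Hence $3\langle M_k\rangle\le\xi/q$. On the other hand, (10) and (11) give $C\ge\max(0,1-\phi)+2\xi\phi\ge2\xi$. So

$$C+\gamma\rho\ge2\xi+\frac{\gamma\xi}q=\frac{(1+p)\xi}q ,$$

which contradicts (12). □

Condition (3) allows one $\omega_j$ to come arbitrarily close to 1, and reaching this threshold takes finer estimates. At $\omega_j=1$, the rotations found in Lemma 2 give equality in (12) for every $p\in(0,1)$.

**Theorem 7** (Exact condition). *Let $n\ge2$, and let the sources have finite fourth moments. Under (3), every equilibrium point other than the $2^nn!$ correct solutions is a strict saddle. All local minima of $J$ are separating if and only if (3) holds.*

**Proof.** Assume (3), and suppose that a non-separating equilibrium point has a positive semidefinite Hessian. Delete its separated sources. At least two sources remain. By (3), at most one of them has non-negative kurtosis. By Theorem 6, exactly one does, and we denote its index by $*$.

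Choose $(a,b)$ to maximize

$$\frac{|\kappa_j|\,v_{ij}^2}{3|v_i|^2+\kappa_*v_{i*}^2}\qquad\text{over all } i\text{ and all } j\ne*.\tag{15}$$

This position satisfies (8). The Appendix shows that it violates Lemma 5, which proves the first assertion. The second follows from the first and Lemma 2. □

### 3.4. The global convergence theorem

**Theorem 8** (Global convergence). *Run algorithm (1) with cubic nonlinearity on $n\ge2$ channels under (H). For almost every initial matrix, and for every non-singular initial matrix if the sources have densities, the following hold.*

1. *The event $\mathcal B$ has probability at least $1-K\varepsilon_0^2$, where $K$ depends on $V_0$, $\theta$, the $c_i$ and the source laws. Almost surely on $\mathcal B$, $V_t$ converges to an equilibrium point $V_\infty$.*
2. *If $m_im_j<9$ for all $i\ne j$, then $V_\infty$ is a correct solution, almost surely on $\mathcal B$.*
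3. *If $m_im_j>9$ for some $i\ne j$, then $V_\infty$ is not separating, almost surely on $\mathcal B$.*
4. *Under the hypothesis of Theorem 6, every sub-Gaussian source is separated at $V_\infty$, almost surely on $\mathcal B$.*

*For the averaged equation (4), finite fourth moments suffice. Every solution with a non-singular initial matrix converges, and its limit is as in 2–4 for almost every initial matrix.*

**Proof.** Assertion 1 is Lemma 3. By Lemma 4, the limit is almost surely not a strict saddle. Assertions 2, 3 and 4 then follow from Theorem 7, Lemma 2 and Theorem 6, respectively.

For (4), the convergence and null-set arguments in Lemmas 3 and 4 apply with $G_r=\varphi$ and $\Delta_r=2^{-r}$. Preimages of null sets are null because $\varphi$ is a local diffeomorphism. □

**Remark 9.** For $n=2$, the non-separating equilibrium points in assertion 3 are the Solutions B1–B8 of [7], so assertions 2 and 3 recover the alternative stated there. For $n>2$ we do not list the possible limits in assertion 3. Theorem 8 makes no claim about constant learning rates or about the complement of $\mathcal B$.

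## 4. Examples

Take any number of symmetric binary sources ($m=1$) and one further source. Condition (3) holds exactly when the further source has $m<9$, so a Laplacian source ($m=6$) is allowed. For comparison, the cubic algorithm with whitened outputs has the local stability condition $\kappa_i+\kappa_j<0$ [6], that is, $m_i+m_j<6$. This is strictly stronger than (3), and it fails for a binary and a Laplacian source.

With uniform sources ($m=9/5$) in place of the binary ones, the threshold for the further source is 5. A logistic source ($m=21/5$) falls under assertion 2 of Theorem 8, and a Laplacian source under assertion 3.

Finally, mix binary sources with at least two super-Gaussian sources, each of kurtosis at most $2/3$. Full separation fails by assertion 3, but assertion 4 shows that the binary sources are still separated in the limit.

## 5. Conclusions

For the cubic information-theoretic ICA cost function on any number of channels, all local minima are separating exactly when every pair of sources is globally sub-Gaussian. One direction of negative curvature replaces the enumeration of equilibrium points used for two channels. Under (H), this gives a global convergence theorem for the on-line algorithm. We have not optimized the constant 3 in Theorem 6, and a full description of the local minima when (3) fails remains open.

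## Appendix. Instability of the spurious solutions

We complete the proof of Theorem 7 by deriving a contradiction from Lemma 5 at the pivot (15).

### A.1. Consequences of the choice of pivot

Write $\omega,\nu,\hat\nu,\tilde\nu$ for the quantities with index $*$, and put $\delta=1-\nu$, $\hat\delta=1-\hat\nu$, $\tilde\delta=1-\tilde\nu$. We have $0\le\omega<1$, while all other $\omega_j$ are negative. Thus $g_*$ is the largest of the $g_j$ with $j\ne b$, and

$$\nu\le\hat\nu\le\tilde\nu,\qquad\psi\ge\phi\ge1-\omega\nu^2>0 .$$

Put

$$\tau_k=\omega z_{k*}^2,\qquad T=\langle\tau_k\rangle,\qquad N=\sum_{k\ne a}P_{k*}=1-q\hat\nu=p+q\hat\delta .$$

Dropping the negative terms of $M_k$ in (12) gives

$$C+\gamma\rho\le3\tilde\nu T .\tag{A.1}$$

In the original coordinates, $\xi_i/g_{i*}=3v_{ib}^2/(3|v_i|^2+\kappa_*v_{i*}^2)$. So (15) implies

$$\frac{\xi_k}{g_{k*}}\le\frac\xi{g_*},\qquad\text{where } g_{k*}=1-\beta+\beta(\xi_k+\tau_k).\tag{A.2}$$

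It follows that $qT=\omega\sum_{k\ne a}(\xi_k/g_{k*})P_{k*}\le\omega N\xi/g_*$. Using $\tilde\nu=\hat\nu g_*/\bar\mu$ and (11), we obtain

$$T\le\frac\sigma q,\qquad\tilde\nu T\le\frac{\omega\hat\nu N\sigma\lambda}q .\tag{A.3}$$

### A.2. The case $p\le1/3$

Here $\sigma\le1/2$, $1/q=1+\sigma$ and $-\gamma/q=1-2\sigma$. Cross-multiplying in (A.2) and using $\beta/(1-\beta)\le2$ gives $\xi_k\le\xi(1+2\tau_k)$. By (A.3),

$$-\gamma\rho\le\xi(1-2\sigma)(1+2\sigma+2\sigma^2)\le\xi(1-2\sigma^2).$$

Since every $g_j\ge1-\beta$, we also have $1-\bar B/\beta\ge\hat\nu(\xi+\omega\lambda\nu)$.

Put $c=2\sigma\mu/(1-3p+3p\mu)$, so that $2\sigma\mu\le c\le2\sigma$. The last term of $C$ is at least $\lambda c(1-\omega\nu^2)$. Insert these bounds and (A.3) into (A.1), and divide by $\lambda$:

$$\big[c-\sigma\mu(1-2\sigma^2)+\sigma\mu\hat\nu\big]+\omega\big[\nu\hat\nu-c\nu^2-3\sigma\hat\nu(1+\sigma-\hat\nu)\big]\le0 .\tag{A.4}$$

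The first bracket is positive. Hence the second is negative, and (A.4) remains true with $\omega$ replaced by 1.

Next we show that $\nu\ge\hat\nu/2$. Let $\ell=\xi+\omega\lambda\nu\le\frac12+\nu$. Then $g_*=1-\beta+\beta\ell$ and $\mu\ge1-\beta+\beta\nu\ell$. Since $\ell(1-2\nu)\le\frac12$, we get $2\mu-g_*\ge1-\frac32\beta\ge0$, as required.

Thus $\nu\hat\nu-c\nu^2\ge(1-2\sigma)\nu\hat\nu\ge\frac12(1-2\sigma)\hat\nu^2$, and (A.4) implies

$$\Big(\frac12+2\sigma\Big)\hat\nu^2-\sigma(3+3\sigma-\mu)\hat\nu+\sigma\Big[\frac{2\mu}{1-3p+3p\mu}-(1-2\sigma^2)\mu\Big]\le0 .\tag{A.5}$$

The left side is concave in $\mu\in[\frac13,1]$. To get a contradiction, it suffices to show that its discriminant in $\hat\nu$ is negative at both endpoints.

At $\mu=1$ this follows from

$$2(1+4\sigma)(1+2\sigma^2)-\sigma(2+3\sigma)^2=2+4\sigma(1-2\sigma)+7\sigma^3>0 .$$

At $\mu=1/3$, the square bracket in (A.5) is at least $(1+3\sigma)/(3(1-\sigma))$. The discriminant is negative because

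$$6(1+4\sigma)(1+3\sigma)-\sigma(1-\sigma)(8+9\sigma)^2=(3\sigma-1)^2(9\sigma^2+13\sigma+5)+(16\sigma^2-5\sigma+1)>0 .$$

### A.3. The case $1/3<p\le3/7$

We have $\hat\nu N=\hat\nu(1-q\hat\nu)\le1/(4q)$. So (11), (13), (A.1) and (A.3) give

$$(1+\gamma\psi)(1-pB)\le\frac{3p}{4q^2}\le\frac{147}{64}\,p<\frac73\,p .\tag{A.6}$$

On the other hand,

$$\psi(1-pB)=\frac{B(1-pB)^2}{\beta q(1-3pB)}\ge\frac94B .$$

The left side of (A.6) is therefore at least $1-B(p-\frac94\gamma)$. This is affine in $B\in[0,\frac23]$, with endpoint values $1$ and $\frac{23}6p-\frac12$. Both are at least $\frac73p$ in the present range, which contradicts (A.6).

### A.4. The case $3/7<p\le4/7$

The three steps below hold for all $p>3/7$. Put $\eta=1-\rho\in[0,1)$.

*Step 1: $\tau_k\le N$ for every $k\ne a$.* For any row $i$, put $r_i=z_{i*}^2$. Then $R_i\le1-\beta(1-\xi_i)^2+\beta\omega r_i^2$, and so

$$\begin{aligned}\omega R_i-g_{i*}&\le-(1-\omega)\big(1-\beta(1-\xi_i)\big)+\omega\beta\big[\xi_i(1-\xi_i)-r_i(1-\omega r_i)\big]\\&\le\omega\beta(\xi_i-r_i)(1-\xi_i-r_i).\end{aligned}\tag{A.7}$$

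If $r_k\ge\xi_k$, this gives $\tau_k\le r_kg_{k*}/R_k=P_{k*}\le N$.

If $r_k<\xi_k$ and $p\ge1/2$, then $\tau_k\le\xi_k\le q\le p\le N$.

If $r_k<\xi_k$ and $p<1/2$, use (A.2), then (A.7) for row $a$, and then $\xi\le g_*$:

$$\tau_k\le\frac{\omega\xi}{g_*}=\frac{p\,\omega R_a}{g_*}\le p+p\beta\lambda\delta\le p+\frac{\lambda\delta}3\le p+\sum_{j\ne b,*}P_{aj}=N .$$

*Step 2: a bound on $T$.* By Step 1 and the Cauchy–Schwarz inequality,

$$\frac Nq\ge\Big\langle\frac{\tau_kg_{k*}}{\xi_k}\Big\rangle=\Big\langle(1-\beta)\frac{\tau_k}{\xi_k}+\beta\frac{\tau_k^2}{\xi_k}+\beta\tau_k\Big\rangle\ge\Big(\frac{1-\beta}N+\beta\Big)\frac{T^2}{q\rho}+\beta T .$$

Put $\zeta=T/N$. Since $N\ge p$ and $\zeta^2/\rho\ge2\zeta-\rho$, we get

$$1\ge(1-\beta q)(2\zeta-\rho)+\beta q\zeta .$$

With $\beta\le2/3$, this gives

$$\frac TN\le1-\frac{1-\beta q}{2-\beta q}\,\eta\le1-e\eta,\qquad e:=\frac{1+2p}{4+2p}\le\frac12 .\tag{A.8}$$

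*Step 3: a bound on $\tilde\nu N$.* The sums of $\nu_j$, $\nu_jg_j$ and $\nu_jg_j^2$ over $j\ne b,*$ are $\delta$, $\mu\hat\delta$ and $\mu\bar\mu\tilde\delta$, respectively. Also

$$\sum_{j\ne b}\nu_j(1-g_j/\bar\mu)^2=1-\mu/\bar\mu\le\chi .$$

Summing $1\le2(g_j/\bar\mu)^2+2(1-g_j/\bar\mu)^2$ with weights $\nu_j$ over $j\neq b,*$ therefore gives $\delta\le2\tilde\delta+2\chi$. Hence

$$\tilde\nu^2(1+\chi)\le1-\tilde\delta+\chi\le1-\tfrac12\delta+2\chi .$$

Summing $(g_j-\frac23\tilde\nu\bar\mu)^2\ge0$ in the same way gives

$$\frac43\tilde\nu\hat\delta\le\tilde\delta+\frac49\tilde\nu^2(1+\chi)\delta\le\tilde\delta+\frac29\psi+\frac89\chi ,$$

where we used $\delta(2-\delta)=1-\nu^2\le\psi$. Now $3\tilde\nu N=3p-3p\tilde\delta+3q\tilde\nu\hat\delta$ and $2q\le\frac32$. It follows that

$$3\tilde\nu N\le L-D,\qquad L:=3p+\gamma\psi+\frac32\chi,\qquad D:=(7p-3)\Big(\frac34\tilde\delta+\frac12\psi\Big)>0 .\tag{A.9}$$

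Combining (13), (A.1), (A.8) and (A.9) yields $L-\gamma\eta\le(L-D)(1-e\eta)$. Since $L\ge3p$,

$$D\Big(1-\frac\eta2\Big)\le(\gamma-3pe)\,\eta=\frac{7p-4}{4+2p}\,\eta .\tag{A.10}$$

The left side is positive, so this is a contradiction when $p\le4/7$.

### A.5. The case $p>4/7$

Put $f=1-\tilde\nu^2$. Then $f\le2\tilde\delta$ and $f\le\psi$. The inequality $(7p-4)/(4+2p)\le(7p-3)/8$ is equivalent to $(10-7p)(1-p)\ge0$. So (A.10) gives

$$\eta\ge(3f+4\psi)\Big(1-\frac\eta2\Big).\tag{A.11}$$

For an upper bound on $\eta$, split $z_k'$ into its component along $w'$ and an orthogonal remainder, of lengths $\ell_k$ and $o_k$. By (14),

$$\Xi:=\langle\ell_k^2\rangle=\frac{p\rho}{\bar\mu}=p\rho+\bar B\,\Xi,\qquad\langle o_k^2\rangle=1-q\rho-\Xi=\eta-\bar B\,\Xi .$$

The last quantity is non-negative, so $\Xi\le p/(1-q\bar B)$. Since $(1-pB)(1-qB)\ge1-B\ge1-3pB$,

$$\bar B\,\Xi\le\frac{pB}{1-qB}=\frac{\beta pq\,\phi}{(1-pB)(1-qB)}\le\frac23\,pq\,\psi .\tag{A.12}$$

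The $*$-coordinate of $w'/|w'|$ has square $\tilde\nu$. Hence $|z_{k*}|\le\sqrt{\tilde\nu}\,\ell_k+\sqrt{\tilde\delta}\,o_k$, and the Cauchy–Schwarz inequality gives

$$3\tilde\nu\tau_k\le\Big(\tilde\nu^2+\frac92\tilde\nu\tilde\delta\Big)\Big(3\ell_k^2+\frac23o_k^2\Big).$$

The first factor equals $1+\frac52\tilde\delta-\frac72\tilde\delta^2$, which is at most $\min(1+\frac54f,\frac32)$. Average over $k$, and use (13), (A.1) and $1+\gamma\rho=3p\rho+\eta$:

$$3p\rho+\eta+\gamma\psi\le\Big(1+\frac54f\Big)\Big(3p\rho+\frac23\eta\Big)+\frac72\,\bar B\,\Xi .$$

By (A.12), it follows that

$$\eta\le\frac{15}4f\Big(3p\rho+\frac23\eta\Big)-(3\gamma-7pq)\,\psi .$$

For $p>4/7$ we have $3p\rho+\frac23\eta\le3p(1-\eta/2)$ and $3\gamma-7pq\ge\frac{15}7-\frac74>0$. Also $\psi\ge f(1-\eta/2)$. Therefore

$$\eta\le\Big(3+\frac94p+7pq\Big)f\Big(1-\frac\eta2\Big).$$

Comparison with (A.11) gives $4\psi\le(\frac94p+7pq)f$. But $\frac94p+7pq<\frac94+\frac74=4$, while $f\le\psi$ and $\psi>0$. This contradiction completes the proof of Theorem 7. □
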